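\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title[The Value of Volatility and of Shortselling]{The Value of Volatility and of Shortselling in the Cram\'er-Lundberg Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer that minimizes its ruin probability under proportional limits on its stock position may sell short a stock that outperforms the bond, only to obtain volatility. We ask how much such gambling can be worth. The surplus is a Cram\'er-Lundberg process with unbounded claims having a continuous density and a finite mean, the stock return rate is at least the interest rate, and $\rho$ is the ratio of expected claims to premiums. For $\rho<1$ we prove that volatility multiplies the maximal survival probability by at most
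$$\Gamma(\rho)=\max_{n\ge1}\Big[1-\tfrac12\big(1-(1-\rho)^{1/n}\big)^2\Big]^{-n},$$
and that no smaller constant depending only on $\rho$ will do. For $\rho\le 8/9$ the constant is $1/(1-\rho^2/2)$ and is approached by claims of nearly one size. As $\rho\uparrow1$ it is approached by claims on more and more separated scales, and $\Gamma(\rho)\sim(1-\rho)^{-\gamma}$ with $\gamma\approx0.2397$. The corresponding best constant for the right to sell short lies between $\Gamma(\rho)$ and $6\Gamma(\rho)$. For $\rho\le1$, neither volatility nor shortselling can divide the ruin probability by more than $1+\rho$. For every $\rho>1$ there are parameters for which they raise the survival probability from nearly $0$ to nearly $1$.
\end{abstract}
\maketitle

\section{Introduction}
Investment as a means of avoiding ruin was studied by Browne \cite{B} for a diffusion surplus, and by Hipp and Plum \cite{HP} and Schmidli \cite{S1} for a compound Poisson surplus. Azcue and Muler \cite{AM} added a borrowing constraint. Volatility usually appears in this literature as the price of a higher return. Frolova, Kabanov and Pergamenshchikov \cite{FKP} showed how high this price can be when the proportion invested is fixed.

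Belkina, Hipp, Luo and Taksar \cite{BHLT} found that volatility can also be wanted for its own sake. In their model the proportion of the surplus held in the stock must lie in an interval $[-b,a]$. The maximal survival probability need not be concave, and for large $b$ the optimal policy may take the largest short position in a stock whose return exceeds the interest rate. The company then gives up return and receives nothing but variance.

In this paper we ask how much the company can gain in this way. Suppose that the stock return rate is at least the interest rate, and let $\delta$ be the maximal survival probability of \cite{BHLT}. We compare it with the value $\delta_0$ of the same problem with the volatility set to zero, and with the value $\delta_+$ of the same problem with shortselling forbidden. The answer is governed by the ratio $\rho$ of expected claims to premiums. For unbounded claims with a continuous density and a finite mean, for all limits $a,b$ and at all surplus levels, we prove
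\begin{align}
&\delta\le\Gamma(\rho)\,\delta_0\quad\text{and}\quad\delta\le6\,\Gamma(\rho)\,\delta_+&&\text{if }\rho<1,\label{main1}\\
&\delta^{1+\rho}\le\min\{\delta_0,\delta_+\}&&\text{if }\rho\le1,\label{main2}
\end{align}
where
\begin{equation}\label{Gamma}
\Gamma(\rho)=\max_{n=1,2,\dots}\Big[1-\tfrac12\big(1-(1-\rho)^{1/n}\big)^2\Big]^{-n}.
\end{equation}
In any given market, a suitable choice of the insurance portfolio and of $b$ makes both $\delta(0)/\delta_0(0)$ and $\delta(0)/\delta_+(0)$ exceed any number below $\Gamma(\rho)$. So the first constant in \eqref{main1} is exact, and the second is exact up to the factor $6$, which we have not been able to remove. The integer $n$ in \eqref{Gamma} counts the claim sizes in a nearly extremal portfolio. One size suffices up to $\rho=8/9$. Beyond that point one does better with several sizes of very different magnitudes, and this produces the growth rate $(1-\rho)^{-\gamma}$ with $\gamma\approx0.2397$. For $\rho>1$ no bounds of this kind hold.

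To our knowledge the size of this gain has not been estimated before. A numerical comparison of $\delta$ with $\delta_+$ appears in \cite{BHLT} for one example with exponential claims and $\rho=4.5$. The classical inequality $\delta_0,\delta_+\ge1-\rho$ gives only the factor $1/(1-\rho)$ in \eqref{main1}. Gaier, Grandits and Schachermayer \cite{GGS} and Hult and Lindskog \cite{HL} measure the benefit of investment when ruin is rare, and there the benefit comes from the risk premium. Belkina and Luo \cite{BL} find optimal short positions of another kind, which hedge a correlated Brownian perturbation of the surplus. Promyslov, Romanov and Yurieva \cite{PRY} recently computed the survival probability exactly for a constant proportion and exponential claims. These results do not give bounds that are uniform in the claim distribution and the market.

Our method starts from the principle of Dubins and Savage \cite{DS} that a concave supersolution bounds what fair bets can achieve. We construct such supersolutions by fixed point arguments of the kind used in \cite{BHLT}, \cite{HP} and \cite{S}. Like the value functions of band strategies for dividends \cite{AM2}, they are linear on some intervals and solve an integro-differential equation elsewhere. The main work consists of two inequalities for the defect in the equation on a linear piece. One is integrated and sharp, and it multiplies over the pieces to give $\Gamma(\rho)$. The other is pointwise, and it shows that a power of the supersolution is a subsolution.

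Section 2 describes the model. The supersolutions are constructed in Section 3 and estimated in Section 4. Section 5 contains the proofs of \eqref{main1} and \eqref{main2}. Section 6 treats sharpness and the case $\rho>1$, and Section 7 discusses the economic meaning of the results. Two elementary computations are left to the appendices.

\section{The Optimization Problem and Two Benchmarks}
The model is that of \cite{BHLT}. Premiums arrive at rate $c$. Claims $Y_1,Y_2,\dots$ are independent copies of a positive variable $Y$ with distribution function $F$, and they occur at the jumps of a Poisson process $N$ with intensity $\lambda$. The bond pays interest at rate $r$. The stock has return rate $\mu$ and volatility $\sigma$, and it is driven by a Brownian motion $B$. The claim sizes, $N$ and $B$ are independent. A policy is a predictable process $\theta_t$ with values in $[-b,a]$, the proportion of the surplus held in the stock. With $\nu=\mu-r$, the surplus satisfies
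\begin{equation}\label{dyn}
X_t=x+\int_0^t[c+(r+\nu\theta_s)X_s]\,ds+\sigma\int_0^t\theta_sX_s\,dB_s-\sum_{i=1}^{N(t)}Y_i .
\end{equation}

Our standing assumptions are: (i) $a,b,c,\lambda,r,\sigma$ are positive and $\mu\ge r$; (ii) $F$ has a density $f$ that is continuous on $(0,\infty)$, $EY<\infty$, and $F(x)<1$ for all $x$. The case $\mu<r$ reduces to (i) on replacing $\theta$, $B$, $\nu$ by their negatives, which interchanges $a$ with $b$ and long with short positions. We write
$$\rho=\lambda EY/c,\qquad\kappa=r+a\nu .$$

For $x\ge0$, let $\delta(x)$ be the supremum of $P(X_t\ge0\text{ for all }t)$ over all policies. Let $\delta_+(x)$ be the supremum over policies with values in $[0,a]$. Let $\delta_0(x)$ be the supremum over all policies when $\sigma$ is replaced by $0$. We shall see that $\delta_0$ is the survival probability of a company that earns the best available expected return $\kappa$ with certainty. The ratio $\delta/\delta_0$ therefore isolates the effect of volatility, while $\delta/\delta_+$ measures the right to sell short.

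A change of the time unit divides $c,\lambda,r,\mu,\sigma^2$ by a common number and affects neither $\rho$ nor the three values. \emph{Unless stated otherwise we take $c=1$.} Put
$$k(x)=\lambda(1-F(x)),\quad K(x)=\int_0^xk(y)\,dy,\quad J(x)=1-K(x),\quad p(x)=1+\kappa x,$$
so that $K(\infty)=\rho$.

By a \emph{test function} we mean a function $U$ that vanishes on $(-\infty,0)$ and whose restriction to $[0,\infty)$ is nonnegative, nondecreasing and $C^1$, with a locally absolutely continuous derivative. We set $U''=0$ where $U'$ is not differentiable. The symbol $*$ denotes convolution on $[0,\infty)$, and $g*dU=U(0)g+g*U'$. The Hamilton-Jacobi-Bellman (HJB) equation is $\sup_\theta\cL^{(\theta)}U=0$, where
\begin{equation}\label{LM}
\begin{split}
\cL^{(\theta)}U(x)&=\tfrac12\sigma^2\theta^2x^2U''(x)+[1+(r+\nu\theta)x]U'(x)-M(U)(x),\\
M(U)(x)&=\lambda E[U(x)-U(x-Y)]=(k*dU)(x).
\end{split}
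\end{equation}
As soon as $U$ is $C^1$ on $[0,\infty)$, the function $M(U)$ is locally absolutely continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with
\begin{equation}\label{Mprime}
M(U)'=\lambda(U'-f*dU).
\end{equation}
We shall often transform a test function $V$ by an increasing function $\varphi$ with $\varphi(0)=0$. Directly from \eqref{LM},
\begin{equation}\label{chain}
\cL^{(\theta)}\varphi(V)=\varphi'(V)\cL^{(\theta)}V+\tfrac12\sigma^2\theta^2x^2\varphi''(V)V'^2+\lambda ED_\varphi\big(V(x),V(x-Y)\big),
\end{equation}
where $D_\varphi(u,n)=\varphi(n)-\varphi(u)-\varphi'(u)(n-u)$. This quantity is nonnegative for convex $\varphi$ and nonpositive for concave $\varphi$.

The next lemma collects the properties of $\Gamma$. It is proved in Appendix 1.

\begin{lemma}\label{product}
Let $0<\rho<1$.
\begin{itemize}
\item[(i)] If finitely or countably many numbers $t_i\in[0,1)$ satisfy $\prod(1-t_i)\ge1-\rho$, then $\prod(1-t_i^2/2)\ge1/\Gamma(\rho)$.
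\item[(ii)] $\Gamma(\rho)=1/(1-\rho^2/2)$ if and only if $\rho\le8/9$.
\item[(iii)] Let $\gamma=\max_{0<t<1}\log(1-t^2/2)/\log(1-t)$. Then $\Gamma(\rho)(1-\rho)^\gamma\le1$, and this product tends to $1$ as $\rho\uparrow1$.
\end{itemize}
\end{lemma}

\section{Existence of Concave Supersolutions to the HJB Equation}
Consider the equations
\begin{equation}\label{volterra}
w(x)=\frac{(k+k*w)(x)}{p(x)},\qquad\qquad v(x)=\inf_{0\le y\le x}\frac{(k+k*v)(y)}{p(y)} .
\end{equation}
The first is the usual equation for ruin under a constant force of interest \cite{ST}. The second forces its solution to be nonincreasing.

\begin{lemma}\label{exist0}
Let $\kappa\ge0$, and let $k$ be any bounded nonincreasing nonnegative function. Each equation in \eqref{volterra} has a unique locally bounded solution, and $0\le v\le w$. The solutions increase with $k$ and depend continuously on $k$ in the sense of locally uniform convergence. If $k=\lambda(1-F)$ with $F$ as in Section 2, they are positive and locally absolutely continuous.
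\end{lemma}
\begin{proof}
Both right hand sides increase with $k$ and with the unknown, and the second is at most the first. Changing the unknown by $g$ changes them at $x$ by at most $k(0)\int_0^x|g|$. Picard iteration from $0$ and Gronwall's inequality give all assertions but the last.

If $k=\lambda(1-F)$, the iterates are continuous, hence so are the solutions, and they are at least $k/p>0$. By \eqref{Mprime} the two fractions are locally absolutely continuous. The running minimum inherits this property, since its increment over an interval is bounded by the variation of the fraction there.
\end{proof}

Write $W(x)=1+\int_0^xw$ and $V_0(x)=1+\int_0^xv$. Let $H$ be the function $W$ obtained with $\kappa=0$. Integrating its equation gives
\begin{equation}\label{H}
J*dH=1\quad\text{on }[0,\infty).
\end{equation}
For $\rho<1$ we thus have $W\le H\le H(\infty)=1/(1-\rho)$.

Let $\cV$ be the class of test functions $V$ with $V(0)=1$ whose derivative $v=V'$ has the following properties:
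\begin{itemize}
\item[(a)] $v$ is positive and nonincreasing, $v(0)=\lambda$, and $v\le M(V)$;
\item[(b)] $v$ is constant on each component of $\cG=\{x:M(V)(x)>p(x)v(x)\}$.
\end{itemize}
Since $M(V)(0)=\lambda$, the set $\cG$ is an open subset of $(0,\infty)$. We call its components \emph{gambling intervals}, and we define the \emph{defect} of $V$ by
$$d=(M(V)-pv)^+ .$$
Outside $\cG$ we have $v\ge M(V)/p\ge k/p$. On a gambling interval $v$ keeps its value at the left endpoint, while $k/p$ decreases. Hence
\begin{equation}\label{vlower}
k/p\le v\le\lambda .
\end{equation}

The running minimum of a continuous function is locally constant where it differs from that function. So $V_0\in\cV$, and its defect is $M(V_0)-pV_0'$. By concavity,
\begin{equation}\label{super0}
\cL^{(\theta)}V_0\le pV_0'-M(V_0)\le0,\qquad\theta\in[-b,a].
\end{equation}
For the comparison with $\delta_+$ we need a supersolution that takes account of the risk in long positions.

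\begin{lemma}\label{exist1}
Let $\mu>r$ and $\varepsilon>0$. There are $V\in\cV$ and a locally Lipschitz function $\theta^*:[\varepsilon,\infty)\to(0,a]$ such that
\begin{itemize}
\item[(i)] $\cL^{(\theta)}V(x)\le0$ for $x\ge0$ and $\theta\in[-b,a]$;
\item[(ii)] $\cL^{(\theta^*(x))}V(x)=-d(x)$ for $x>\varepsilon$;
\item[(iii)] $\cL^{(\theta)}V(x)\ge\cL^{(0)}V(x)$ for $x>\varepsilon$ and $0\le\theta\le\theta^*(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $x,s>0$ let
$$G(x,s)=\max_{0<\theta\le a}\frac{2(\nu\theta x-s)^+}{\sigma^2\theta^2x^2}.$$
The maximum is attained at $\theta=\min\{a,2s/(\nu x)\}$. Thus $G$ is locally Lipschitz, it vanishes exactly when $s\ge\nu ax$, and it equals $\nu^2/(2\sigma^2s)$ when $s\le\nu ax/2$. Take $V=V_0$ on $[0,\varepsilon]$, and continue $v=V'$ by
\begin{equation}\label{ode}
v'(x)=-G(x,S(x))\,v(x),\qquad S(x)=\frac{M(V)(x)}{v(x)}-1-rx .
\end{equation}
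At the starting point $S(\varepsilon)\ge\nu a\varepsilon>0$. While $v$ and $S$ are positive, the right hand side is a locally Lipschitz functional of the past of $v$ in the supremum norm. Picard iteration gives a solution on a maximal interval $[\varepsilon,x_1)$.

On this interval $v$ is nonincreasing, $v<M(V)$, and $v'=0$ wherever $M(V)\ge pv$. So (a), (b) and \eqref{vlower} hold on $[0,x_1)$. Suppose $x_1<\infty$. Then $v$ is bounded away from $0$, and $S$ and $M(V)'/v$ are bounded on $[\varepsilon,x_1)$. Hence, for some constant $C$,
$$S'=\frac{M(V)'}{v}+\frac{M(V)}{v}\,G(x,S)-r\ge G(x,S)-C .$$
The right hand side is positive when $S$ is small, so $S$ is bounded away from $0$. Therefore $v'$ is bounded and the solution extends beyond $x_1$. This contradiction shows that $x_1=\infty$ and $V\in\cV$.

Put $\theta^*(x)=\min\{a,2S(x)/(\nu x)\}$. It is locally Lipschitz because $S$ is $C^1$ on $[\varepsilon,\infty)$. For $x>\varepsilon$,
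$$\cL^{(\theta)}V=v\,\big[\nu\theta x-S-\tfrac12\sigma^2\theta^2x^2G(x,S)\big].$$
This is nonpositive for all $\theta\le a$, which together with \eqref{super0} gives (i). At $\theta=\theta^*$ it equals $-v(S-\nu ax)^+=-d$, which is (ii). It is concave in $\theta$ and equals $-vS\le-d$ at $\theta=0$, which gives (iii).
\end{proof}

\section{Estimates on the Gambling Intervals}
Throughout this section $\rho\le1$ and $V\in\cV$. Define
\begin{equation}\label{Q}
Q(x)=1-\int_0^x\big(M(V)-v\big)(y)\,dy=(J*dV)(x).
\end{equation}
The second equality follows by integrating $M(V)=k*dV$. The first expression shows that $Q$ is nonincreasing, and the second that $Q\ge JV\ge0$.

Fix a gambling interval $(\alpha,\beta)$, where $0\le\alpha<\beta\le\infty$. On it $V(x)=A+\omega x$ with $\omega>0$ and, by concavity, $A\ge1$. Put
$$\Phi(z)=A+\omega z^+-V(z),\qquad z<\beta .$$
This function is nonincreasing. It equals $A$ for $z<0$, it is convex on $[0,\beta)$, and it vanishes on $[\alpha,\beta)$. In particular
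\begin{equation}\label{convex}
\Phi(z')\le\Phi(z)\Big(1-\frac{z'-z}{\alpha-z}\Big)^+,\qquad0\le z<\alpha,\quad z\le z'<\beta .
\end{equation}
For $\alpha\le x<\beta$ we have $V(x)-V(x-Y)=\omega(Y\wedge x)+\Phi(x-Y)$. Therefore
$$M(V)(x)=\omega K(x)+R(x),\qquad\text{where }R(x)=\lambda E\Phi(x-Y).$$
By continuity $M(V)(\alpha)=p(\alpha)\omega$, that is,
$$R(\alpha)=\omega j,\qquad\text{where }j=J(\alpha)+\kappa\alpha>0 .$$
Let $\xi(x)=(K(x)-K(\alpha))/j$. Subtracting the values at $\alpha$ in $d=M(V)-p\omega$, we find
\begin{equation}\label{defect}
d(x)=R(x)-(1-\xi(x))R(\alpha)-\kappa\omega(x-\alpha),\qquad\alpha<x<\beta .
\end{equation}

We record three further facts:
\begin{equation}\label{facts}
0\le\xi\le\rho,\qquad A\xi'\le\omega,\qquad k(\alpha)>\kappa .
\end{equation}
The first holds because $K(x)-K(\alpha)\le\rho-K(\alpha)\le\rho J(\alpha)$. The second holds because $\omega j=R(\alpha)\ge Ak(\alpha)\ge Ak(x)$. For the third, $R$ is nonincreasing, so \eqref{defect} gives $0<d(x)\le\omega(k(\alpha)-\kappa)(x-\alpha)$.

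\begin{lemma}\label{gap}
If $\rho<1$, then on every gambling interval
$$\int_\alpha^\beta d(x)\,dx\le\frac{t^2}{2}\,J(\alpha)V(\alpha),\qquad\text{where }t=1-\frac{J(\beta)}{J(\alpha)} .$$
\end{lemma}
\begin{proof}
Fix $\beta'\in(\alpha,\beta)$ and let $s=\xi(\beta')$. By \eqref{defect},
\begin{equation}\label{split}
\int_\alpha^{\beta'}d\le\int_\alpha^{\beta'}[R(x)-(1-s)R(\alpha)]\,dx-\omega j\int_\alpha^{\beta'}(s-\xi(x))\,dx .
\end{equation}
Since $\omega\ge A\xi'$, the subtracted term is at least $Ajs^2/2$.

We estimate the other term one claim size at a time. We claim that for every $y>0$
\begin{equation}\label{oneclaim}
\int_\alpha^{\beta'}[\Phi(x-y)-(1-s)\Phi(\alpha-y)]\,dx\le sA\,(y\wedge\beta'-\alpha)^++\frac{s^2}{2}\,\alpha\,\Phi(\alpha-y).
\end{equation}
For $\alpha<x<y$ the integrand equals $sA$, which accounts for the first term. Now let $x\ge x_0=\max\{\alpha,y\}$. If $\alpha=0$, the integrand is nonpositive. If $\alpha>0$, then \eqref{convex} with $z=x_0-y$ gives
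$$\Phi(x-y)\le\Phi(\alpha-y)\Big(1-\frac{x-x_0}{\alpha}\Big)^+ .$$
So the integrand is at most $\Phi(\alpha-y)(s-(x-x_0)/\alpha)^+$, whose integral over $[x_0,\infty)$ is the second term. This proves \eqref{oneclaim}.

Integrate \eqref{oneclaim} against $\lambda\,dF(y)$. We have $\lambda E(Y\wedge\beta'-\alpha)^+=K(\beta')-K(\alpha)=js$ and $R(\alpha)=\omega j$. So \eqref{split} becomes
$$\int_\alpha^{\beta'}d\le Ajs^2+\frac{s^2}{2}\alpha\omega j-\frac{Ajs^2}{2}=\frac{js^2}{2}V(\alpha)=\frac{(J(\alpha)-J(\beta'))^2}{2j}\,V(\alpha).$$
It remains to use $j\ge J(\alpha)$ and to let $\beta'\uparrow\beta$.
\end{proof}

\begin{lemma}\label{total}
If $\rho<1$, then $\int_0^\infty d(x)\,dx\le1-1/\Gamma(\rho)$.
\end{lemma}
\begin{proof}
Let $Z(x)=1-\int_0^xd$. Since $d\le M(V)-v$, we have $Z\ge Q\ge JV\ge1-\rho$. Let $(\alpha_i,\beta_i)$ be the gambling intervals and $t_i$ the corresponding numbers in Lemma~\ref{gap}. That lemma gives $Z(\beta_i)\ge(1-t_i^2/2)Z(\alpha_i)$. The derivative of $\log Z$ vanishes outside $\cG$, so
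$$Z(\infty)=\prod_i\frac{Z(\beta_i)}{Z(\alpha_i)}\ge\prod_i\Big(1-\frac{t_i^2}{2}\Big).$$
The intervals are disjoint and $J$ decreases from $1$ to $1-\rho$. Hence $\prod(1-t_i)=\prod J(\beta_i)/J(\alpha_i)\ge1-\rho$, and Lemma~\ref{product}(i) applies.
\end{proof}

Our second estimate says that the curvature of $u^{1+\rho}$ is enough to absorb the defect.

\begin{lemma}\label{power}
If $\rho\le1$ and $\varphi(u)=u^{1+\rho}$, then for all $x\ge0$
$$\varphi'(V(x))\,d(x)\le\lambda ED_\varphi\big(V(x),V(x-Y)\big).$$
\end{lemma}
The proof, which again treats each claim size separately, is in Appendix 2.

\section{Verification and the Upper Bounds}
For $0\le x<y$ and a policy started at $x$, let $T_y$ be the first exit time of $X$ from $[0,y)$. As there are no upward jumps, the exit is either at $y$ or by ruin. Write $P(x,y)$ for the probability of exit at $y$. The following lemma is of a standard type. We include it because our functions are not $C^2$.

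\begin{lemma}\label{ver}
Let $\sigma\ge0$, and let $U$ be a test function with $U(y)>0$.
\begin{itemize}
\item[(i)] If $\cL^{(\theta)}U\le0$ on $[0,y]$ for all $\theta$ in an interval $I\subset[-b,a]$, then $P(x,y)\le U(x)/U(y)$ for every policy with values in $I$.
\item[(ii)] If $\theta:[0,\infty)\to[-b,a]$ is locally Lipschitz and $\cL^{(\theta(z))}U(z)\ge0$ on $[0,y]$, then $P(x,y)\ge U(x)/U(y)$ for the feedback policy $\theta(X_{t-})$.
\item[(iii)] The survival probability under any policy is $\lim_{y\to\infty}P(x,y)$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that $T_y<\infty$ almost surely. On $\{T_y>n+1\}$ the total claim amount in $(n,n+1]$ is at most $C+I_n$, where $C$ is a constant and $I_n=\sigma\int_n^{n+1}1_{\{s\le T_y\}}\theta_sX_{s-}dB_s$. The integrand is bounded. So, given the past at time $n$, the event $I_n>u$ has probability at most $e^{-C_1u^2}$, with $C_1>0$. For large $u$ the claim amount exceeds $C+u$ with probability at least $e^{-C_2u\log u}$. Fixing a large $u$, we see that each unit of time brings an exit with conditional probability bounded away from $0$.

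Since the paths are locally bounded, survival coincides almost surely with exit at $y$ for every $y>x$. This gives (iii).

Between claims, \eqref{dyn} is a linear equation with a positive inhomogeneous term, so $X$ stays nonnegative. It\^o's formula holds for functions with an absolutely continuous derivative, with any Borel version of the second derivative \cite[Chapter IV]{P}. Hence
$$U(X_{t\wedge T_y})-\int_0^{t\wedge T_y}\cL^{(\theta_s)}U(X_s)\,ds$$
is a martingale. As $U(X_{T_y})$ is $U(y)$ or $0$, bounded convergence gives (i) and (ii). In (ii) the coefficients are locally Lipschitz with linear growth, so there is a unique strong solution and the feedback policy is admissible.
\end{proof}

\begin{theorem}\label{thmvol}
If $\rho<1$, then $\delta(x)\le\Gamma(\rho)\,\delta_0(x)$ for all $x\ge0$.
\end{theorem}
\begin{proof}
When $\sigma=0$ we have $\cL^{(\theta)}W\le0$, with equality at $\theta=a$. So $\delta_0=W/W(\infty)$ by Lemma~\ref{ver}. In the same way \eqref{super0} gives $\delta\le V_0/V_0(\infty)$. Since $V_0\le W$, it suffices to prove that $V_0\ge W/\Gamma(\rho)$.

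Let $v$ and $d$ be the derivative and the defect of $V_0$, so that $pv=k+k*v-d$. Put $\tilde v=w-d*dW$. Using $k*dW=pw$ and the monotonicity of $p$, we get
$$k+k*\tilde v=pw-d*(pw)\ge pw-p\,(d*w)=p\tilde v+pd\ge p\tilde v+d .$$
Hence $p(\tilde v-v)\le k*(\tilde v-v)$. Gronwall's inequality, applied to $(\tilde v-v)^+$, shows that $\tilde v\le v$. Integrating and using Lemma~\ref{total}, we obtain
$$V_0\ge W-d*W\ge W\Big(1-\int_0^\infty d\Big)\ge W/\Gamma(\rho).\qedhere$$
\end{proof}

We turn to $\delta_+$. Let $q=1+\rho$. For $u_0\le\infty$, let $\varphi_{u_0}$ be the convex $C^1$ function that equals $u^q$ on $[0,u_0]$ and is affine beyond $u_0$. A ratio with an infinite denominator is read as $0$.

\begin{lemma}\label{sub}
Let $\rho\le1$ and $\mu>r$. There is $V\in\cV$ such that $\delta\le V/V(\infty)$ and
$$\delta_+(x)\ge\varphi_{u_0}(V(x))/\varphi_{u_0}(V(\infty)),\qquad x\ge0,$$
whenever $u_0\ge3/2$ and $V\le u_0$ on $\cG$. The lower bound is achieved or exceeded by a feedback policy.
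\end{lemma}
\begin{proof}
Since $k(0)=\lambda$ and $q>1$, we can choose $\varepsilon\le1/(4\lambda)$ so that $qk(x)/p(x)\ge\lambda(1+\lambda x)$ on $[0,2\varepsilon]$. Take $V$ and $\theta^*$ from Lemma~\ref{exist1}. The bound on $\delta$ follows from Lemma~\ref{ver}.

Let $\theta(x)=0$ on $[0,\varepsilon]$, and $\theta(x)=\theta^*(x)\min\{1,(x-\varepsilon)/\varepsilon\}$ for $x>\varepsilon$. This function is locally Lipschitz with values in $[0,a]$. Write $\varphi=\varphi_{u_0}$ and $U=\varphi(V)$. For $x\ge2\varepsilon$, formula \eqref{chain} gives
$$\cL^{(\theta(x))}U\ge-\varphi'(V)d+\lambda ED_\varphi\big(V(x),V(x-Y)\big).$$
Outside $\cG$ this is nonnegative by convexity, and on $\cG$ it is nonnegative by Lemma~\ref{power}. For $x<2\varepsilon$ we have $V\le1+\lambda x\le u_0$. Then Lemma~\ref{exist1}(iii), \eqref{chain} and \eqref{vlower} give
$$\cL^{(\theta(x))}U\ge\cL^{(0)}U\ge V^\rho(qv-\lambda V)\ge0 .$$
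Now apply Lemma~\ref{ver}(ii) and (iii).
\end{proof}

\begin{theorem}\label{thmpower}
If $\rho\le1$, then $\min\{\delta_0(x),\delta_+(x)\}\ge\delta(x)^{1+\rho}$ for all $x\ge0$. In particular
$$1-\delta_+(x)\le(1+\rho)(1-\delta(x)),\qquad\delta(x)-\delta_+(x)\le\tfrac14,$$
and the same inequalities hold with $\delta_0$ in place of $\delta_+$.
\end{theorem}
\begin{proof}
When $\sigma=0$ we have $\cL^{(a)}V_0=-d$. So $\cL^{(a)}V_0^q\ge0$ by \eqref{chain} and Lemma~\ref{power}, and $\delta_0\ge(V_0/V_0(\infty))^q\ge\delta^q$. If $\mu=r$, the policy $\theta=0$ shows that $\delta_+\ge\delta_0$. If $\mu>r$, take $u_0=\infty$ in Lemma~\ref{sub}. The last assertions follow from $1-u^q\le q(1-u)$ and $u-u^q\le u-u^2\le1/4$ on $[0,1]$.
\end{proof}

The next proof combines the two estimates of Section 4. Below a certain level $\ell$ the investment income matters little, and Lemma~\ref{total} controls the gain. Above $\ell$ at most a part of one gambling interval remains, and it costs a bounded factor.

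\begin{theorem}\label{thmshort}
If $\rho<1$, then $\delta(x)\le6\,\Gamma(\rho)\,\delta_+(x)$ for all $x\ge0$. If $\mu=r$, the factor $6$ can be omitted.
\end{theorem}
\begin{proof}
If $\mu=r$, use $\delta_+\ge\delta_0$ and Theorem~\ref{thmvol}. Let $\mu>r$, take $V$ from Lemma~\ref{sub}, and write $\Gamma=\Gamma(\rho)$. It suffices to show that $\delta_+\ge V/(6\Gamma V(\infty))$.

Put $m(x)=\int_0^xyv(y)\,dy$. Since $M(V)-v\le d+\kappa xv$, Lemma~\ref{total} gives
\begin{equation}\label{Qm}
Q+\kappa m\ge1/\Gamma .
\end{equation}
By \eqref{H} and \eqref{Q} we have $V=Q*dH$. As $Q$ decreases from $1$,
\begin{equation}\label{VH}
QH\le V\le H .
\end{equation}
Also $\cL^{(0)}H=rxH'\ge0$, so the policy $\theta=0$ has $P(x,y)\ge H(x)/H(y)$.

If $\kappa m<Q$ everywhere, then $Q\ge1/(2\Gamma)$ by \eqref{Qm}. In that case $\delta_+\ge H/H(\infty)\ge V/(2\Gamma V(\infty))$ by \eqref{VH}, and we are done. Otherwise there is $\ell>0$ with $\kappa m(\ell)=Q(\ell)$, and \eqref{Qm} and \eqref{VH} give
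\begin{equation}\label{Hl}
H(\ell)\le2\Gamma V(\ell).
\end{equation}

We claim that $V\le\frac32V(\ell)$ on $\cG$. From $J(\ell-y)\ge J(\ell)+yk(\ell)$ and \eqref{Q} we get $Q(\ell)>k(\ell)m(\ell)$, so $k(\ell)<\kappa$. By \eqref{facts}, every gambling interval begins before $\ell$. Thus if $x\in\cG$ and $x>\ell$, then $[\ell,x]$ lies in one gambling interval, with slope $\omega$ say. There $M(V)(z)-v(z)\ge\kappa\omega z$. Since $Q(x)\ge0$, it follows that $\kappa\omega(x^2-\ell^2)/2\le Q(\ell)=\kappa m(\ell)$. Moreover $m(\ell)\le\ell V(\ell)/2$, because $v$ is nonincreasing. Hence
$$V(x)-V(\ell)=\omega(x-\ell)\le\frac{\omega(x^2-\ell^2)}{2\ell}\le\frac{V(\ell)}{2},$$
which proves the claim.

Apply Lemma~\ref{sub} with $u_0=\frac32V(\ell)$. The ratio $\varphi_{u_0}(u)/u$ is nondecreasing and at most $qu_0^\rho$. So for $x\ge\ell$,
$$\delta_+(x)\ge\frac{V(\ell)^\rho}{qu_0^\rho}\,\frac{V(x)}{V(\infty)}\ge\frac{V(x)}{3V(\infty)} .$$
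For $x<\ell$, use $\theta=0$ until $\ell$ is reached and the feedback policy of Lemma~\ref{sub} afterwards. By the strong Markov property, \eqref{VH} and \eqref{Hl},
$$\delta_+(x)\ge\frac{H(x)}{H(\ell)}\cdot\frac{V(\ell)}{3V(\infty)}\ge\frac{V(x)}{6\Gamma V(\infty)} .\qedhere$$
\end{proof}

\begin{remark}\label{hazard}
Suppose that the hazard rate $f/(1-F)$ is everywhere at least $\lambda/c$, as it is for exponential claims with $\rho\le1$. Then $\delta=\delta_+\le\delta_0$. Indeed, \eqref{Mprime} gives $M(V)'\le\lambda(v-M(V))\le0$ for $V\in\cV$, so there is no gambling interval. Hence $V_0=W$, and the proof of Lemma~\ref{sub} works with every exponent $q>1$.
\end{remark}

\section{Analysis of the Extremal Cases and Numerical Examples}
We first study the second equation in \eqref{volterra} with $\kappa=0$. By a \emph{kernel} we mean a bounded nonincreasing function $k\ge0$ whose mass $\rho=\int_0^\infty k$ is less than $1$. Let $V^k$ be the function $V_0$ for this kernel and $\kappa=0$, and define $Q^k$ by \eqref{Q}, with $M(V^k)=k*dV^k$. As before, $Q^k$ is nonincreasing and $JV^k\le Q^k\le1$. By dominated convergence,
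$$Q^k(\infty)=(1-\rho)V^k(\infty).$$

\begin{lemma}\label{scales}
Let $0<\rho<1$ and $1\le g<\Gamma(\rho)$. There is a kernel $k$ of mass $\rho$ such that $Q^k(\infty)<1/g$, and $F=1-k/k(0)$ is a distribution function with a positive continuous density on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $k$ be a compactly supported kernel of mass $\rho_1$, and let $0<t<1$. We add rare claims of a large size $L$ by setting
$$k_L=k+\frac{(1-\rho_1)t}{L}\,1_{[0,L)} .$$
The mass of $k_L$ is $1-(1-\rho_1)(1-t)$. Denote the functions attached to $k_L$ by $V_L,v_L,Q_L,J_L$. We show that
\begin{equation}\label{step}
\limsup_{L\to\infty}Q_L(\infty)\le(1-t^2/2)\,Q^k(\infty).
\end{equation}
Put $\Lambda=V^k(\infty)$. By Lemma~\ref{exist0}, $V_L(y)\to V^k(y)$ and $Q_L(y)\to Q^k(y)$ for each $y$. For $z\le L$ beyond the support of $k$ we have $J_L(z)=(1-\rho_1)(1-tz/L)$. Fix $u\in(0,1)$. For $uL>y$,
$$J_L(uL)V_L(uL)\le Q_L(y),\qquad(uL-y)\,v_L(uL)\le V_L(uL)-V_L(y).$$
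Letting $L\to\infty$ and then $y\to\infty$ gives
$$\limsup_{L\to\infty}V_L(uL)\le\frac{\Lambda}{1-tu},\qquad\limsup_{L\to\infty}Lv_L(uL)\le\frac{\Lambda t}{1-tu}.$$
Splitting the convolution in \eqref{Q} at $uL$, we get
$$Q_L(\infty)\le Q_L(L)\le J_L(L-uL)V_L(uL)+v_L(uL)\int_0^LJ_L .$$
The last integral is $(1-\rho_1)(1-t/2)L+O(1)$. Hence
$$\limsup_{L\to\infty}Q_L(\infty)\le(1-\rho_1)\Lambda\,\frac{1-t+tu+t(1-t/2)}{1-tu},$$
and \eqref{step} follows as $u\downarrow0$.

Let $n$ attain the maximum in \eqref{Gamma}, and let $t=1-(1-\rho)^{1/n}$. Start from the zero kernel, for which $Q=1$, and apply \eqref{step} $n$ times. We obtain a kernel
\begin{equation}\label{kn}
k=\sum_{i=1}^n\frac{t(1-t)^{i-1}}{L_i}\,1_{[0,L_i)},\qquad L_1\ll L_2\ll\dots\ll L_n,
\end{equation}
of mass $\rho$ with $Q^k(\infty)<1/g$.

It remains to smooth it. For small $\eta>0$, choose a nonincreasing $C^1$ function of mass $\rho-\eta$ lying between $0$ and $k$, and add $\eta e^{-x}$. The resulting kernel $k_\eta$ has mass $\rho$ and a negative continuous derivative, and $k_\eta\le k+\eta e^{-x}$. By Lemma~\ref{exist0}, the solutions $v$ for the kernels $k+\eta e^{-x}$ decrease to the solution for $k$ as $\eta\downarrow0$. They are integrable once $\rho+\eta<1$. So $\limsup_{\eta\downarrow0}V^{k_\eta}(\infty)\le V^k(\infty)$, and $k_\eta$ has the required properties for small $\eta$.
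\end{proof}

\begin{theorem}\label{thmsharp}
Fix $\mu\ge r>0$, $\sigma>0$, $a>0$ and $0<\rho<1$. For every $g<\Gamma(\rho)$ there are $b,c,\lambda,F$ satisfying the standing assumptions, with $\lambda EY/c=\rho$, such that
$$\delta(0)>g\max\{\delta_0(0),\delta_+(0)\}.$$
Thus the constant in Theorem~\ref{thmvol} is the best possible, and the best constant in Theorem~\ref{thmshort} lies between $\Gamma(\rho)$ and $6\Gamma(\rho)$.
\end{theorem}
\begin{proof}
We may assume $g\ge1$. Take $k$ and $F$ from Lemma~\ref{scales}, a large premium rate $c$, and the claim intensity $ck(0)$. In the time unit of Section 2 the kernel is $k$, and the market parameters are $r/c$, $\nu/c$ and $\sigma^2/c$. Write $V=V^k$, $v=V'$ and $d=M(V)-v$. These functions and $H$ do not depend on $c$ or $b$. Fix $y>0$ and $q>1$, and put $2\eta=k(y)(q-1)/q$.

First consider $U=H^{1/q}$. In \eqref{chain} the last two terms are nonpositive, and the claims with $Y>x$ alone contribute at most $-2\eta$ for $x\le y$. Also $H'=M(H)$, so $H''\le k(0)H'$ by \eqref{Mprime}. Hence for $0\le\theta\le a$ and $x\le y$,
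$$\cL^{(\theta)}U\le c^{-1}\big[(r+a\nu)y+\tfrac12\sigma^2a^2y^2k(0)\big]H'-2\eta .$$
This is nonpositive when $c$ is large. The same bound holds for $\sigma=0$ and all $\theta\le a$. By Lemma~\ref{ver}, for large $c$ and every $b$,
\begin{equation}\label{up}
\max\{\delta_0(0),\delta_+(0)\}\le H(y)^{-1/q}.
\end{equation}

Next consider $U=V^q$. The set $C=\{x\in[0,y]:d(x)\ge\eta\}$ is a compact subset of the open set $\{d>0\}\subset(0,\infty)$, on which $v'=0$. Choose a Lipschitz function $\zeta$ with values in $[0,1]$ that equals $1$ on $C$ and vanishes outside $\{d>0\}$. Let $\theta(x)=-b\zeta(x)$ and $z=b\zeta(x)xv(x)$. By \eqref{chain}, on $[0,y]$,
$$\frac{\cL^{(\theta(x))}U}{qV^{q-1}}\ge2\eta-d+\frac1c\Big[\frac{(q-1)\sigma^2z^2}{2V(y)}-\nu z\Big].$$
The bracket has a lower bound that does not depend on $b$ or $c$. Fix $c$ so large that \eqref{up} holds and the last term is at least $-\eta$. Then the right hand side is nonnegative outside $C$. On $C$ the bracket tends to infinity uniformly as $b\to\infty$. So for large $b$ this policy has $P(0,y)\ge V(y)^{-q}$. Switching to $\theta=0$ on reaching $y$, we obtain
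\begin{equation}\label{low}
\delta(0)\ge V(\infty)^{-q}\,H(y)/H(\infty).
\end{equation}
As $y\to\infty$ and $q\downarrow1$, the ratio of the bounds in \eqref{low} and \eqref{up} tends to $H(\infty)/V(\infty)=1/Q^k(\infty)>g$.
\end{proof}

Our last result shows that the restriction $\rho\le1$ in Theorem~\ref{thmpower} cannot be relaxed, whatever exponent is used.

\begin{theorem}\label{thmloss}
Fix $\mu\ge r>0$, $\sigma>0$, $\rho>1$ and $0<\eta<1$. There are $a,b,c,\lambda$, exponential claims with $\lambda EY/c=\rho$, and $x>0$ such that
$$\delta(x)>1-\eta\qquad\text{and}\qquad\max\{\delta_0(x),\delta_+(x)\}<\eta .$$
\end{theorem}
\begin{proof}
Take $c=1$ and $EY=\rho/\lambda$. Choose $0<x<x_1<(\rho-1)/r<x_2<x_3$ with $(x/x_3)^2>1-\eta/2$. Then choose $s>0$ with $e^{-s(x_1-x)}<\eta$ and $e^{-s(x_3-x_2)}<\eta/2$. As $\lambda\to\infty$, both $\lambda(1-Ee^{-sY})$ and $\lambda(Ee^{sY}-1)$ tend to $s\rho$.

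For the test function equal to $e^{sz}$ on $[0,\infty)$, and for $z\le x_1$ and $0\le\theta\le a$,
$$e^{-sz}\cL^{(\theta)}e^{sz}\le\tfrac12\sigma^2a^2x_1^2s^2+s[1+(r+a\nu)x_1]-\lambda(1-Ee^{-sY}).$$
The same bound holds for $\sigma=0$ and all $\theta\le a$. Since $1+rx_1<\rho$, it is negative when $a$ is small and $\lambda$ is large. Then $\max\{\delta_0(x),\delta_+(x)\}\le e^{-s(x_1-x)}<\eta$.

Since $1+rx_2>\rho$, we may also assume $\lambda(Ee^{sY}-1)\le s(1+rx_2)$. Under $\theta=0$ the income rate above $x_2$ is at least $1+rx_2$. By Lundberg's inequality, the surplus started at $x_3$ ever falls below $x_2$ with probability at most $e^{-s(x_3-x_2)}<\eta/2$.

Finally $\cL^{(-b)}z^2\ge(\sigma^2b^2-2\nu b-\lambda)z^2\ge0$ for large $b$. So the policy $\theta=-b$ has $P(x,x_3)\ge(x/x_3)^2$. Following it by $\theta=0$ gives $\delta(x)>(1-\eta/2)^2>1-\eta$.
\end{proof}

\begin{example}
Numerically, the maximum in Lemma~\ref{product}(iii) is $\gamma\approx0.2397$, attained at $t\approx0.79$. The table shows $\Gamma(\rho)$, the maximizing $n$ in \eqref{Gamma}, and the elementary bound $1/(1-\rho)$.
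$$\begin{array}{c|ccccc}
\rho&0.5&0.8&8/9&0.96&0.992\\\hline
n&1&1&1\text{ or }2&2&3\\
\Gamma(\rho)&1.143&1.471&1.653&2.163&3.180\\
1/(1-\rho)&2&5&9&25&125
\end{array}$$
\end{example}

\section{Economic Interpretation}
The simplest extremal case shows where the gain comes from. Neglect interest, and suppose that every claim has size $L$. A surplus below $L$ gives no protection against the next claim. A company that starts from zero and saves its premiums reaches $L$ with probability $e^{-\rho}$. If it stakes the premiums, as they arrive, on fair bets that pay $L$, it reaches $L$ with probability $1/(1+\rho)$. Doing so whenever the surplus is below $L$ raises the survival probability at zero from $1-\rho$ to $(1-\rho)/(1-\rho^2/2)$. A large short position held for a short time is nearly such a bet, because its variance grows like $b^2$ and its cost only like $b$.

With claims of very different sizes the device can be repeated. Seen from the scale of the large claims, the small ones are a steady expense, and the company faces the same problem with the premium that remains. In the portfolio \eqref{kn} each class of claims consumes the fraction $t$ of what the smaller classes have left, and each contributes a factor $1/(1-t^2/2)$. Theorem~\ref{thmvol} says that no other claim distribution does better than the best portfolio of this form. A second class pays only when the safety loading $1/\rho-1$ is below $12.5\%$.

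For a supervisor, the sign of the safety loading is what matters. If premiums cover expected claims, a ban on shortselling at most doubles the minimal ruin probability, and for exponential claims it costs nothing (Remark~\ref{hazard}). The factor $\Gamma(\rho)$ is large only for a loading near zero, and by Theorem~\ref{thmpower} a large factor can be realized only where survival is unlikely in any case. If premiums do not cover expected claims, as in the examples of \cite{BHLT}, the company must reach a surplus at which investment income makes up the shortfall. Theorem~\ref{thmloss} shows that gambling can then be almost its only way of getting there.

\vspace{.5cm}
\noindent{\bf Appendix 1.}

We prove Lemma~\ref{product}. Let $h(u)=1-(1-u)^2/2$, which increases on $[0,1]$. The terms in \eqref{Gamma} exceed $1$ and tend to $1$, so the maximum exists.

For (i) it suffices to treat finitely many $u_i=1-t_i$, and by monotonicity we may assume $\prod u_i=1-\rho$. Take a minimizer of $\prod h(u_i)$ on this compact subset of the unit cube. For two coordinates with product $\Pi$ and sum $\Sigma$,
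$$4h(u_1)h(u_2)=1+6\Pi+\Pi^2+2(1-\Pi)\Sigma-\Sigma^2 .$$
For fixed $\Pi$ this is strictly concave in $\Sigma\in[2\sqrt\Pi,1+\Pi]$. So it is minimal only at an endpoint, where either $u_1=u_2$ or one of the two equals $1$. Hence all coordinates of the minimizer that differ from $1$ are equal, and (i) follows.

For (ii), compare the two endpoints. With $t=1-\sqrt\Pi$,
$$h(\sqrt\Pi)^2-h(\Pi)=\tfrac14t^2(2-t)(2-3t).$$
If $\rho\le8/9$, every pair has $\Pi\ge1/9$, so $t\le2/3$. Then merging a pair into one factor never increases the product, and $n=1$ is optimal. If $\rho>8/9$, the same identity with $\Pi=1-\rho$ shows that $n=2$ is strictly better than $n=1$.

For (iii), let $g(s)=-s^{-1}\log h(e^{-s})$ and $S=-\log(1-\rho)$. Then $\log\Gamma(\rho)=S\max_ng(S/n)$. The function $g$ is smooth and positive and tends to $0$ at $0$ and $\infty$. So it attains its maximum $\gamma$ at some $s_*$ with $g'(s_*)=0$. This gives $\log\Gamma(\rho)\le\gamma S$. As $S\to\infty$ we can choose $n$ with $S/n=s_*+O(1/S)$, and then $Sg(S/n)=\gamma S-O(1/S)$.

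\vspace{.5cm}
\noindent{\bf Appendix 2.}

We prove Lemma~\ref{power}. Let $q=1+\rho$, and for $0\le n\le u$ put
$$\Psi(u,n)=\frac{D_\varphi(u,n)}{\varphi'(u)}=\frac{\rho u+n^qu^{-\rho}}{q}-n .$$
Both $\Psi$ and $\partial_n\Psi$ vanish at $n=u$. Also $\partial_n^2\Psi=\rho n^{\rho-1}u^{-\rho}\ge\rho/u$, because $\rho\le1$. Hence
\begin{equation}\label{quad}
\Psi(u,n)\ge\frac{\rho(u-n)^2}{2u}.
\end{equation}
There is nothing to prove outside $\cG$. Let $x$ lie in a gambling interval $(\alpha,\beta)$. We use the notation of Section 4, with $\xi=\xi(x)$ and $u=V(x)$. By \eqref{defect}, it suffices to show for each $y>0$ that
$$\Delta:=\Phi(x-y)-(1-\xi)\Phi(\alpha-y)\le\Psi(u,n),\qquad\text{where }n=V(x-y).$$
We may assume $\Delta>0$. From \eqref{facts} we have
\begin{equation}\label{aux}
\omega(x-\alpha)\ge\xi A,\qquad u\ge V(\alpha)+\xi A,\qquad\rho(1+\xi)/q\ge\xi .
\end{equation}

\emph{Case 1: $y>x$.} Here $n=0$ and $\Delta=\xi A$. By \eqref{aux}, $\Psi=\rho u/q\ge\rho(1+\xi)A/q\ge\Delta$.

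\emph{Case 2: $\alpha<y\le x$.} Let $z=x-y$, so that $\Delta=\xi A+\omega z-n$. Since $\Delta>0$, we have $\Phi(z)>0$ and hence $z<\alpha$. Put $\vartheta=\omega\alpha/V(\alpha)\in(0,1)$, so that $A=(1-\vartheta)V(\alpha)$. Concavity gives $n\ge zV(\alpha)/\alpha$, that is, $\vartheta n\ge\omega z$. By Young's inequality and $q/\rho\ge2$,
$$\vartheta n\le\frac{n^qu^{-\rho}}{q}+\frac\rho q\,\vartheta^{q/\rho}u\le\frac{n^qu^{-\rho}}{q}+\frac\rho q\,\vartheta^2u .$$
Therefore $\Psi+n\ge\omega z+(\rho/q)(1-\vartheta^2)u$. By \eqref{aux},
$$(1-\vartheta^2)u\ge A(1+\vartheta)\big(1+\xi(1-\vartheta)\big)\ge A(1+\xi).$$
So $\Psi+n\ge\omega z+\xi A$, as required.

\emph{Case 3: $y\le\alpha$.} Since $\Delta>0$, we have $\Phi(x-y)>0$, and \eqref{convex} gives
$$0<\Delta\le\Phi(\alpha-y)\Big(\xi-\frac{x-\alpha}{y}\Big),\qquad\Phi(\alpha-y)\le\frac{Ay}{\alpha}.$$
Thus $\xi A\le\omega(x-\alpha)<\xi\omega y$. It follows that $\xi>0$, $A<\omega y$ and $x-\alpha<y$, and so
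$$0\le u-\omega y=A+\omega\alpha+\omega(x-\alpha)-\omega y\le2\omega\alpha .$$
The same inequalities, and the monotonicity of $\Phi$, give two bounds for $\Delta$:
$$\frac\Delta\xi\le\frac{A(\omega y-A)}{\omega\alpha}\le\frac{\omega y^2}{4\alpha},\qquad\frac\Delta\xi\le\Phi(x-y).$$
Since $u-n=\omega y+\Phi(x-y)$, we conclude that
$$\frac{2u\Delta}{\xi}=2(u-\omega y)\frac\Delta\xi+2\omega y\frac\Delta\xi\le\omega^2y^2+2\omega y\,\Phi(x-y)\le(u-n)^2 .$$
Now $\Delta\le\Psi$ follows from $\xi\le\rho$ and \eqref{quad}.

\end{document}
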